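# How Many Meta Models? The Minimax Transfer Risk for Every Law of Task Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the arrangement of task solutions limits meta learning with convex $L$-Lipschitz losses. Standard guarantees depend on the variance of the solutions around one meta model, and clustering-based methods aim for the smaller variance around several. We show that neither quantity gives the right rate, and we determine the minimax excess transfer risk for every law $\pi$ of task solutions, in every dimension. With $n$ samples per task and no curvature, it equals $L/\sqrt n$ times an Orlicz radius of $\pi$, up to universal constants. A single meta model attains it, however clustered $\pi$ is, but the quadratic regularizer must be replaced. Under quadratic growth with parameter $\alpha$, the risk is the value of a linear program over pairs of solutions, up to constant factors in the risk and the sample size. One meta model per ball of radius $L/(\alpha\sqrt n)$ then suffices. Finally, we attain these rates under task-level differential privacy, up to a term that vanishes with the number of tasks.

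## 1 Introduction

Meta learning uses past tasks to prepare a base learner for a new one. In meta-regularization, the base learner minimizes the empirical risk plus $\frac\lambda2\|w-h\|^2$, where the bias $h$ is learned [2]. Zhou and Bassily [1] learn $h$ from $K$ tasks under task-level differential privacy (DP). On a domain of diameter $M$ in $\mathbb R^d$, their excess transfer risk is at most

$$\frac{2LV}{\sqrt n}+O\left(LM\Big(\frac1{\sqrt K}+\frac{\sqrt{d\log(1/\delta)}}{\epsilon K}\Big)\right),\tag{1}$$

where $V$ is the root mean square distance from the best bias to the tasks' solution sets. They also propose a private algorithm with $q$ biases, motivated by the fact that the corresponding distance $V_c$ to the nearest bias can be far smaller than $V$. They leave its accuracy open.

Both $V$ and $V_c$ summarize the law of the task solutions. We ask what that law itself is worth: *given the whole law, what is the best transfer risk one can guarantee, and how many meta models does it take?* Our contributions are as follows.

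- For every law and curvature level, we characterize the minimax excess transfer risk by a linear program whose constraints involve two solutions at a time (Theorems 4 and 5). Confusion between two tasks is thus the only obstruction, regardless of dimension.

- Under the assumptions of [1], we solve the program (Theorem 6). The risk is of order
$$\frac L{\sqrt n}\ \inf_{h,\,r>0}\ \mathbf E_{w\sim\pi}\Big[r+\|w-h\|\sqrt{\min\{n,\log(1+\|w-h\|/r)\}}\Big],$$
and one meta model attains it. The quadratic base learner can lose a factor $\sqrt{n/\log n}$, even with any number of optimally tuned biases (Proposition 7).

- Under quadratic growth, we show that $\sigma=L/(\alpha\sqrt n)$ is the scale at which clustering starts to help. Structure below this scale is worth only a constant factor. Clusters separated well beyond it decouple, at a cost independent of their number (Corollary 8).

- We give a task-level DP algorithm that attains these rates by minimizing a convex meta loss (Theorems 9 and 10). Under the assumptions of [1], it needs no knowledge of the task similarity.

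**Related work:** Bounds in terms of $V$ appear in [1–3]. Saunshi et al. [4] show that this dependence is necessary in the worst case over laws. Our lower bound holds for each law separately. Distribution-dependent matching bounds are known for Gaussian linear regression [5]. The clustering objective of [1] builds on [6].

The closest upper bound is that of Denevi, Stamos and Pontil [7], whose parameter-free base learner already gives a first moment with a logarithmic weight. For a known bias and scale, our single-model upper bound also follows, up to constants, from the regret bounds of [8]. The new points are its optimality for every law, the characterization under curvature, and private learning of the bias and scale.

Unbalanced two-point tests are a classical obstruction to adaptation [9]. Carmon and Hinder [10] show that an unknown distance to the optimum costs a square root of a logarithm in stochastic convex optimization. Tightness of two-point bounds is known for linear functionals [11, 12].

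Our regularizer is, up to normalization, the conjugate of the potential in [13], and we analyze it by stability [14]. We also use a moment generating function argument in the style of [15] and the threshold variables of [16]. Quadratic growth was used for record-level private meta learning in [17]. Privacy costs decaying as $1/\sqrt n$ are known for identically distributed users [18, 19].

## 2 Preliminaries

**Distributional setup:** A task is a distribution $\mu\sim\rho$, observed through $Z\sim\mu^n$ with $n\ge2$. Its population and empirical risks are $R_\mu$ and $R_Z$. An *environment* consists of a loss $\ell$, a meta distribution $\rho$, and a choice of solutions $w_\mu\in\arg\min_{\mathcal W}R_\mu$. Its *solution law* $\pi$ is the law of $w_\mu$, and $S$ denotes the support of $\pi$. All selections are measurable, and logarithms are natural.

**Assumption 1.** *(Convex Lipschitz losses with optional growth)*

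- *The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter $M$. Each $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$.*
- *For a known $\alpha\in[0,L/(2M)]$, every task satisfies $R_\mu(w)-R_\mu(w_\mu)\ge\frac\alpha2\|w-w_\mu\|^2$ on $\mathcal W$.*

The case $\alpha=0$ is the setting of [1]. The upper limit on $\alpha$ is mild, since Lipschitz continuity forces $\alpha\le4L/M$. We put $\sigma=L/(\alpha\sqrt n)$, with $\sigma=\infty$ when $\alpha=0$.

**Minimax transfer risk:** The excess transfer risk of a base learner $\mathcal A$ is

$$\Delta\mathcal E_n(\mathcal A;\rho)=\mathbf E_{\mu\sim\rho}\mathbf E_{Z\sim\mu^n}\big[R_\mu(\mathcal A(Z))-R_\mu(w_\mu)\big].$$

We define $\mathcal R_n^\alpha(\pi)=\inf_{\mathcal A}\sup\Delta\mathcal E_n(\mathcal A;\rho)$. The supremum is over environments satisfying Assumption 1 with solution law $\pi$, and $\mathcal A$ is given $\pi$ and $\ell$.

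**Task similarity metric:** For $m,r>0$ and $s\ge0$, let

$$\omega_m(s,r)=r+s\sqrt{\min\{m,\log(1+s/r)\}},\qquad \Gamma_n(\pi)=\inf_{h\in\mathcal W,\ r>0}\mathbf E_{w\sim\pi}\,\omega_n(\|w-h\|,r).$$

The quantity $\omega_m$ is nondecreasing in $m$, while $\omega_m/\sqrt m$ is nonincreasing. We have

$$\sqrt{\log2}\ \min_h\mathbf E\|w-h\|\ \le\ \Gamma_n(\pi)\ \le\ 2\min_h\big(\mathbf E\|w-h\|^2\big)^{1/2}.\tag{2}$$

For the first inequality, consider $s\le r$ and $s>r$ separately. For the second, use $\log(1+x)\le x$, take $r=(\mathbf E\|w-h\|^2)^{1/2}$, and apply Jensen's inequality. If $w_\mu$ is chosen as the solution nearest to the optimal bias of [1], this gives $\Gamma_n\le2V$.

**Task-level differential privacy:** A meta algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP on task level if $P(\mathcal M(\bar Z)\in O)\le e^\epsilon P(\mathcal M(\bar Z')\in O)+\delta$ for all events $O$ and all collections $\bar Z,\bar Z'$ of $K$ datasets that differ in one entire dataset.

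## 3 Learning with a Self-Bounding Regularizer

**Base learner:** Let $\Psi$ solve

$$\Psi\Psi''=1,\qquad\Psi(0)=1,\qquad\Psi'(0)=0.$$

This function is smooth, even and convex on $\mathbb R$. It satisfies $0<\Psi''\le1$ and $(\Psi')^2=2\log\Psi$. Hence, for $x\ge0$,

$$\Psi(x)\le1+x^2/2,\qquad\Psi(x)\le1+x\Psi'(x)\le1+2x\sqrt{\log(1+x)}.\tag{3}$$

A *meta model* is a bias $h\in\mathcal W$ together with a scale $r>0$. For a dataset $Z$ of size $k$, define

$$\psi(w)=\frac{2Lr}{\sqrt k}\,\Psi\Big(\frac{\|w-h\|}r\Big),\qquad L_Z(h,r)=\min_{w\in\mathcal W}\{R_Z(w)+\psi(w)\}.$$

The base learner returns the minimizer $w_{h,r}(Z)$. The differential equation is chosen so that the penalty paid by the learner bounds its own generalization gap.

**Proposition 2.** *(The meta loss bounds the risk) For every task $\mu$ and $Z\sim\mu^k$,*

$$\mathbf E\,R_\mu(w_{h,r}(Z))\le\mathbf E\,L_Z(h,r)\le R_\mu(w_\mu)+\frac{4L}{\sqrt k}\,\omega_k(\|w_\mu-h\|,r).$$

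**Several meta models:** With $q$ meta models, a task uses half of its data to locate itself among fixed anchor points. It then adapts the corresponding model with the other half.

> **Algorithm 1:** $\mathcal A_{\text{route}}$: base learner with $q$ meta models
>
> **input:** anchors $c_1,\dots,c_q$, meta models $(h_i,r_i)_{i\le q}$, dataset $Z$.
>
> 1. Take disjoint parts $Z'=(z_1,\dots,z_k)$ and $Z''$ of $Z$, each of size $k=\lfloor n/2\rfloor$.
> 2. From a fixed $y_0\in\mathcal W$, run $y_t=\mathrm{Proj}_{\mathcal W}(y_{t-1}-\frac3{\alpha t}g_t)$ for $t\le k$, where $g_t\in\partial\ell(y_{t-1},z_t)$.
> 3. Let $I$ be the index of the anchor nearest to $y_k$. If $q=1$, skip step 2 and set $I=1$.
>
> **output:** $w_{h_I,r_I}(Z'')$.

**Proposition 3.** *(Localization) If $\alpha>0$, then $\mathbf E\exp\big(k\alpha^2\|y_k-w_\mu\|^2/(18L^2)\big)\le\sqrt e$ for every task.*

We call the anchors a *$\sigma$-net* if every point of $S$ lies within $\sigma$ of one of them. When $\alpha=0$ we always take $q=1$. Both propositions are proved in Appendix A.

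## 4 The Minimax Transfer Risk

Call a continuous function $\phi:S\to[0,\infty)$ *$m$-feasible* if

$$\phi(w)+e^{m\theta^2}\phi(w')\ \ge\ \theta\|w-w'\|\qquad\text{for all }w,w'\in S\text{ and }\ \frac{\alpha\|w-w'\|}L\le\theta\le\frac12.\tag{4}$$

Define

$$\Lambda_m^\alpha(\pi)=\inf\Big\{\int\phi\,d\pi:\ \phi\text{ is }m\text{-feasible}\Big\}.$$

One can read $L\phi(w)$ as the risk allowed on tasks whose solution is $w$. Constraint (4) is the trade-off in testing between two tasks whose risks have slopes $\pm L\theta$ on the segment from $w$ to $w'$. Curvature enters only by excluding small slopes.

**Theorem 4.** *(Lower bound) For every law $\pi$ on $\mathcal W$, there is an environment satisfying Assumption 1, with loss $\ell(w,z)=L\|w-z\|$, unique solutions and solution law $\pi$, in which every base learner has*

$$\Delta\mathcal E_n(\mathcal A;\rho)\ge\tfrac17L\,\Lambda^\alpha_{4n}(\pi).$$

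The learner here may know $\rho$. The bound therefore applies to every meta algorithm, private or not, with any number of training tasks.

**Theorem 5.** *(Upper bound) Fix any $\sigma$-net and any positive $(n/2000)$-feasible $\phi$. There are meta models for which Algorithm 1 has expected excess risk at most $88L\phi(w_\mu)$ on every task satisfying Assumption 1 with $w_\mu\in S$. Consequently,*

$$\tfrac17L\,\Lambda^\alpha_{4n}(\pi)\ \le\ \mathcal R_n^\alpha(\pi)\ \le\ 88L\,\Lambda^\alpha_{n/2000}(\pi).$$

Since every $\sigma$-net works, the partition of the tasks does not have to be optimized.

### 4.1 When one meta model suffices

**Theorem 6.** *(One meta model) Let $D$ be the diameter of $S$. Then*

$$\frac{e^{-16D^2/\sigma^2}}{154}\cdot\frac{L\,\Gamma_n(\pi)}{\sqrt n}\ \le\ \tfrac17L\,\Lambda_{4n}^\alpha(\pi)\ \le\ \mathcal R_n^\alpha(\pi)\ \le\ \frac{4L\,\Gamma_n(\pi)}{\sqrt n},$$

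*and the upper bound uses a single meta model. In particular, $\mathcal R_n^\alpha(\pi)=\Theta(L\Gamma_n(\pi)/\sqrt n)$ whenever $\alpha=0$ or $D\le\sigma$.*

Under the assumptions of [1], then, no arrangement of the solutions lets any method improve on the single-model guarantee by more than a universal constant. This covers clusters, subspaces and manifolds alike.

For example, let $\pi$ have two equal atoms at distance $M$. Then $V_c=0$, but (2) shows that the risk is $\Theta(LM/\sqrt n)$, the rate of local training. These statements concern the worst environment with a given law. Clustering can still help in a particular environment, as it does in the experiments of [1].

The choice of regularizer, on the other hand, can matter by a polynomial factor.

**Proposition 7.** *(Quadratic regularization is suboptimal) Let $L=M=1$ and $\alpha=0$. For all large $n$, there is an environment with $\mathcal R_n^0(\pi)=O(n^{-3/2}\sqrt{\log n})$ and the following property. For every $q$, all $h_1,\dots,h_q\in\mathcal W$ and every $\lambda>0$, the base learner of [1], which minimizes $R_Z(w)+\frac\lambda2\|w-h_i\|^2$ over $w\in\mathcal W$ and $i$, has excess transfer risk $\Omega(1/n)$.*

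### 4.2 When several meta models help

**Corollary 8.** *(Separated clusters) Let $\alpha>0$ and $\pi=\sum_{i\le q}p_i\pi_i$, where the supports of the $\pi_i$ are at mutual distance at least $\Delta>0$. Then*

$$\mathcal R_n^\alpha(\pi)=O\left(\frac L{\sqrt n}\Big(\sum_ip_i\Gamma_n(\pi_i)+\sigma e^{-\Delta^2/(4000\sigma^2)}\Big)\right).$$

*If every cluster has diameter at most $\sigma$, the first term is also a lower bound, up to a constant. For two equal atoms at distance $\Delta\ge\sigma$, the risk is at least $\frac{L\sigma}{14\sqrt n}e^{-4\Delta^2/\sigma^2}$.*

By (2), the sum is at most twice the within-cluster root mean square radius. So the rate $LV_c/\sqrt n$ that motivates clustering is attainable once the separation exceeds $\sigma$ by a factor of order $\sqrt{\log(e+\sigma/V_c)}$. Neither $q$ nor $d$ enters this condition. The proofs for this section are in Appendix B.

## 5 Private Meta Learning with a Convex Meta Loss

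We now learn the meta models from $K\ge2$ tasks, with $\epsilon\le1$ and $0<\delta\le1/K^2$. The derivative of $L_Z(h,r)$ in $r$ can be large, which would require too much noise. We therefore represent the scale by a few thresholds. Put $k=\lfloor n/2\rfloor$, $d'=d+1+\log\log(eK)$, and

$$a=\min\Big\{1,\ \sqrt{\frac qK}+\frac{q\sqrt{d'\log(1/\delta)}}{\epsilon K}\Big\}.$$

Let $J\ge0$ be the least integer with $4^{J+1}\ge\min\{k,\log(1/a)\}$. Then $4^J\le\min\{n,\log(e/a)\}$ and $d+J+1\le d'$. For $b\in[0,M]^{J+1}$, define

$$r(b)=Ma+\sum_{j=0}^Je^{-4^j}b_j,\qquad Q_b(s)=r(b)+\sum_{j=0}^J2^j(s-b_j)_+,$$

$$\tilde L_Z(h,b)=\min_{w\in\mathcal W}\Big\{R_Z(w)+\frac{32L}{\sqrt k}\,Q_b(\|w-h\|)\Big\}.$$

We use the following result of [20] as a black box. Consider convex $G$-Lipschitz losses on a compact convex set of diameter $B$ in $\mathbb R^p$. For the range of $\epsilon,\delta$ above, there is an $(\epsilon,\delta)$-DP algorithm whose expected excess population loss, given $K$ i.i.d. samples, is

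$$O\Big(GB\Big(\frac1{\sqrt K}+\frac{\sqrt{p\log(1/\delta)}}{\epsilon K}\Big)\Big).\tag{5}$$

> **Algorithm 2:** $\mathcal A_{\text{meta}}$: private learning of biases and scales
>
> **input:** datasets $Z_1,\dots,Z_K$, public anchors $c_1,\dots,c_q$.
>
> 1. Each task $Z$ computes $I$ and $Z''$ as in Algorithm 1.
> 2. Its loss on $x=(h_i,b_i)_{i\le q}\in(\mathcal W\times[0,M]^{J+1})^q$ is $f_Z(x)=\tilde L_{Z''}(h_I,b_I)$.
> 3. Run the algorithm of [20] on $f_{Z_1},\dots,f_{Z_K}$, in the coordinates $h_i$ and $\beta_{i,j}=2^{(j-J)/2}b_{i,j}$.
>
> **output:** the meta models $(h_i,r(b_i))_{i\le q}$, for use in Algorithm 1.

**Theorem 9.** *(Privacy guarantee) Algorithm 2 is $(\epsilon,\delta)$-DP on task level.*

*Proof.* The function $Q_b(\|w-h\|)$ is jointly convex in $(w,h,b)$, so $f_Z$ is convex. Its subgradients in $h$ have norm at most $2^{J+1}$, and those in $\beta_j$ have absolute value at most $2^{(J+j)/2}$. The squares of these bounds sum to at most $6\cdot4^J$. Thus, for every dataset $Z$, the loss $f_Z$ is $G$-Lipschitz with $G=32\sqrt6\,2^JL/\sqrt k$. Replacing one task replaces one loss, and the privacy guarantee of [20] applies. $\square$

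**Theorem 10.** *(Transfer risk) Under Assumption 1, if the anchors form a $\sigma$-net, the output of Algorithm 2 satisfies*

$$\mathbf E\,\Delta\mathcal E_n=O\Big(L\,\Lambda^\alpha_{n/2000}(\pi)+\frac{LM}{\sqrt n}\,a\sqrt{\min\{n,\log(e/a)\}}\Big).$$

*For $\alpha=0$ we have $q=1$, no condition on anchors is needed, and*

$$\mathbf E\,\Delta\mathcal E_n=O\Big(\frac L{\sqrt n}\Big(\Gamma_n(\pi)+Ma\sqrt{\min\{n,\log(e/a)\}}\Big)\Big).$$

Compared with (1), the last bound replaces $V$ by the optimal quantity $\Gamma_n\le2V$, and the algorithm needs an estimate of neither. Apart from the change from $d$ to $d'$, the second term is also smaller, by the factor $\min\{1,\sqrt{\log(e/a)/n}\}$. The proof is in Appendix C.

**Note:** For $\alpha>0$, a net of $\mathcal W$ always provides public anchors, but it may be large. If $S$ has an unknown $(\sigma/2)$-net of $q$ points in $\mathcal W$, the anchors can be selected privately in exponential time. The additive term then becomes

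$$O\Big(LM\sqrt{\frac{\log K}n}\Big(\sqrt{\frac HK}+\frac H{\epsilon K}\Big)\Big),\qquad H=qd'\log(nK).\tag{6}$$

## 6 Conclusion and Future Work

We determined the transfer risk that can be guaranteed from any law of task solutions. Without curvature, one meta model with the right regularizer is optimal up to a constant. With curvature, one meta model per ball of radius $\sigma$ suffices. In both cases the meta models can be learned under task-level DP.

Our optimality claims concern the leading term. We have not shown that the additive term in Theorem 10 is optimal. It also remains to find the exact constant in the exponent for $\alpha>0$, and to select unknown anchors privately in polynomial time.

## A Proof of results in Section 3

### A.1 Proof of Proposition 2

At a point of norm $x$, the Hessian of $w\mapsto\Psi(\|w\|)$ has eigenvalues $\Psi''(x)$ and $\Psi'(x)/x$. Since $\Psi''=1/\Psi$ decreases on $[0,\infty)$, both are at least $1/\Psi(x)$. Hence

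$$\nabla^2\psi(w)\succeq\frac{4L^2}{k\,\psi(w)}\,\mathbb I_d.$$

Let $v=w_{h,r}(Z)$, and let $v'$ be the output after replacing $z_i$ by an independent copy. By convexity, $\psi\le\psi(v)+\psi(v')$ on the segment $[v,v']$. Both objectives are therefore $\nu$-strongly convex on this segment, with $\nu=4L^2/(k(\psi(v)+\psi(v')))$.

Adding their two optimality inequalities gives $\nu\|v-v'\|^2\le\frac{2L}k\|v-v'\|$. Thus

$$L\|v-v'\|\le\tfrac12\big(\psi(v)+\psi(v')\big).$$

The point $v'$ has the same law as $v$ and is independent of $z_i$, so

$$\mathbf E[R_\mu(v)-\ell(v,z_i)]=\mathbf E[\ell(v',z_i)-\ell(v,z_i)]\le\mathbf E\,\psi(v).$$

Averaging over $i$ proves the first inequality.

For the second, note that $\mathbf E\,L_Z(h,r)\le R_\mu(u)+\psi(u)$ for each fixed $u\in\mathcal W$. Put $s=\|w_\mu-h\|$. By (3), the choice $u=w_\mu$ gives an excess of at most $\frac{2L}{\sqrt k}(r+2s\sqrt{\log(1+s/r)})$. The choice $u=h$ gives at most $Ls+2Lr/\sqrt k$. The smaller of these is at most $4L\,\omega_k(s,r)/\sqrt k$. $\square$

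### A.2 Proof of Proposition 3

Write $D_t=\|y_t-w_\mu\|^2$, $\eta_t=3/(\alpha t)$ and $\xi_t=t\alpha^2/(18L^2)$. With $X_t=\langle g_t,y_{t-1}-w_\mu\rangle$, we have

$$D_t\le D_{t-1}-2\eta_tX_t+\eta_t^2L^2.$$

Given the past, $|X_t|\le L\sqrt{D_{t-1}}$. By convexity and growth, the conditional mean of $X_t$ is at least $\alpha D_{t-1}/2$. Hoeffding's lemma gives

$$\mathbf E[e^{\xi_tD_t}\mid\text{past}]\le\exp\Big(\xi_t\big(1-\alpha\eta_t+2\xi_t\eta_t^2L^2\big)D_{t-1}+\xi_t\eta_t^2L^2\Big)=\exp\Big(\xi_{t-2}D_{t-1}+\frac1{2t}\Big).$$

Let $A_t=\log\mathbf E\,e^{\xi_tD_t}$. For $t\in\{1,2\}$ we have $\xi_{t-2}\le0$, so $A_t\le1/2$. For $t\ge3$, Jensen's inequality gives $A_t\le\frac1{2t}+\frac{t-2}{t-1}A_{t-1}$. By induction, $A_t\le1/2$ for all $t$. $\square$

## B Proof of results in Section 4

### B.1 Auxiliary lemmas

Let $\mathcal T$ be the compact set of triples $(w,w',\theta)$ allowed in (4). For such a triple, define

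$$\mu_{w,w',\theta}=\tfrac{1+\theta}2\,\delta_w+\tfrac{1-\theta}2\,\delta_{w'}.$$

**Lemma 11.** *(Two tasks) Let $\ell(x,z)=L\|x-z\|$, and let $(w,w',\theta)\in\mathcal T$ have $\theta>0$ and $s=\|w-w'\|>0$. The task $\mu_{w,w',\theta}$ satisfies the growth condition and has unique solution $w$. If a base learner has expected excess risks $E$ on $\mu_{w,w',\theta}$ and $E'$ on $\mu_{w',w,\theta}$, then*

$$E+e^{4n\theta^2}E'\ge L\theta s/7.$$

*Proof.* At a point $x$ with $t=\|x-w\|$, the excess risk of the first task is

$$L\theta t+L\tfrac{1-\theta}2\big(t+\|x-w'\|-s\big)\ \ge\ L\theta t+L(1-\theta)(t-s)_+.$$

This is positive for $t>0$. If $t\le2s$, it is at least $\alpha st\ge\alpha t^2/2$. If $2s<t\le M$, it is at least $Lt/2\ge\alpha t^2/2$. This proves the first claim.

By the same bound and the triangle inequality, the two excess risks at any point sum to at least $L\theta s$. Let $P$ and $P'$ be the laws of the dataset under the two tasks. Then, for any possibly randomized learner,

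$$E+e^{4n\theta^2}E'\ge L\theta s\sum_Z\min\{P(Z),\,e^{4n\theta^2}P'(Z)\}.$$

Let $N$ be the number of samples equal to $w$ minus the number equal to $w'$. Under $P$, it has mean $n\theta$ and variance at most $n$. Cantelli's inequality gives $P(N\le n\theta+\sqrt n)\ge1/2$. On this event, since $\theta\le1/2$,

$$\log\frac{P(Z)}{P'(Z)}=N\log\frac{1+\theta}{1-\theta}\le2.2\,\theta(n\theta+\sqrt n)\le3.3\,n\theta^2+1.1.$$

The sum is therefore at least $e^{-1.1}/2>1/7$. $\square$

The next lemma turns the pairwise constraints into one meta model that serves all solutions near a given point.

**Lemma 12.** *(From pairs to a meta model) Let $\phi$ be positive and $m$-feasible, let $\kappa=m\alpha^2/L^2$, and let $c\in\mathbb R^d$. There are $h\in S$ and $r>0$ such that, for all $w\in S$,*

$$\frac{\omega_m(\|w-h\|,r)}{\sqrt m}\le11\,\phi(w)\,e^{4\kappa\|w-c\|^2}.$$

*Proof.* Let $h$ minimize $\phi(h)e^{2\kappa\|h-c\|^2}$ over $S$, and put $r=\sqrt m\,\phi(h)$. Fix $w\in S$, and write $s=\|w-h\|$ and $\Phi=\phi(w)e^{4\kappa\|w-c\|^2}$. Since $s^2\le2\|h-c\|^2+2\|w-c\|^2$, the choice of $h$ gives

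$$\phi(h)e^{\kappa s^2}\le\Phi.$$

In particular, $r\le\sqrt m\,\Phi$.

Apply (4) to the pair $(w,h)$ at $\theta_0=\alpha s/L$, which is at most $1/2$. As $m\theta_0^2=\kappa s^2$, we get $\theta_0s\le2\Phi$. Using this for $\theta\le\theta_0$, and (4) itself for $\theta\ge\theta_0$, we obtain

$$\theta s\le2\Phi+e^{m\theta^2}\phi(h)\qquad\text{for all }\theta\in[0,1/2].$$

Take $\theta=u/\sqrt m$ with $u=\frac12\sqrt{\min\{m,\log(1+s/r)\}}$. Then

$$us\le2\sqrt m\,\Phi+re^{u^2}.$$

If $u\le1$, the right side is at most $5\sqrt m\,\Phi$. If $u>1$, then $s/r>e^4-1$, so $re^{u^2}\le r(1+s/r)^{1/4}\le s/2\le us/2$, and hence $us\le4\sqrt m\,\Phi$. In both cases, $\omega_m(s,r)=r+2us\le11\sqrt m\,\Phi$. $\square$

### B.2 Proof of Theorem 4

We decompose $\pi$ into unbalanced pairs by duality. For $\phi\in C(S)$, put $(A\phi)(w,w',\theta)=\phi(w)+e^{4n\theta^2}\phi(w')$. For $f\in C(\mathcal T)$, put

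$$p(f)=\inf\Big\{\int\phi\,d\pi:\ \phi\in C(S),\ \phi\ge0,\ A\phi\ge f\Big\}.$$

This functional is finite, nonnegative and sublinear. For $f_0(w,w',\theta)=\theta\|w-w'\|$, we have $p(f_0)=\Lambda^\alpha_{4n}(\pi)$.

The Hahn–Banach theorem gives a linear functional $\gamma\le p$ with $\gamma(f_0)=p(f_0)$. If $f\le0$, then $\gamma(f)\le p(f)=0$. So $\gamma$ is a finite positive measure on $\mathcal T$, by the Riesz representation theorem. Moreover, $\gamma(A\phi)\le\int\phi\,d\pi$ for every continuous $\phi\ge0$. Restricting $\gamma$ to $\{f_0>0\}$ preserves this inequality and the value of $\gamma(f_0)$.

Let $\pi'$ be the $w$-marginal of $\gamma$ plus the $w'$-marginal of $e^{4n\theta^2}\gamma$. The inequality above says that $\pi'\le\pi$. Build $\rho$ from three parts:

- the tasks $\mu_{w,w',\theta}$, with weight $d\gamma$;
- the tasks $\mu_{w',w,\theta}$, with weight $e^{4n\theta^2}d\gamma$;
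- the tasks $\delta_w$, with weight $d(\pi-\pi')$.

By Lemma 11, the tasks in the first two parts satisfy the growth condition and have unique solutions. So do those in the third, whose excess risk is $L\|x-w\|$. Thus $\rho$ is a probability measure with solution law $\pi$.

Excess risks are nonnegative, so we may drop the third part. Integrating Lemma 11 against $\gamma$ gives $\Delta\mathcal E_n\ge L\gamma(f_0)/7$. $\square$

### B.3 Proof of Theorem 5

Let $m=n/2000$, so that $\kappa=1/(2000\sigma^2)$. Note that $k=\lfloor n/2\rfloor\ge n/3\ge m$. Obtain $(h_i,r_i)$ from Lemma 12 with $c=c_i$, and fix a task with $w_\mu\in S$.

Suppose $\alpha>0$. Some anchor is within $\sigma$ of $w_\mu$, so $\|c_I-w_\mu\|\le2\|y_k-w_\mu\|+\sigma$. Hence

$$4\kappa\|c_I-w_\mu\|^2\le32\kappa\|y_k-w_\mu\|^2+8\kappa\sigma^2\le\frac{k\alpha^2}{18L^2}\|y_k-w_\mu\|^2+0.004.$$

Proposition 3 gives $\mathbf E\,e^{4\kappa\|c_I-w_\mu\|^2}\le2$. The same bound is trivial for $\alpha=0$, where $\kappa=0$.

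Since $\omega_k/\sqrt k\le\omega_m/\sqrt m$, Lemma 12 yields

$$\mathbf E\Big[\frac{\omega_k(\|w_\mu-h_I\|,r_I)}{\sqrt k}\ \Big|\ \mu\Big]\le22\,\phi(w_\mu).\tag{7}$$

Given $\mu$, the data $Z''$ are independent of $I$. Proposition 2 therefore bounds the expected excess risk by $88L\phi(w_\mu)$.

Adding a positive constant to a feasible function keeps it feasible, so the infimum defining $\Lambda$ can be taken over positive functions. Integrating against $\pi$ gives the upper bound on $\mathcal R^\alpha_n$. The lower bound is Theorem 4. $\square$

### B.4 Proof of Theorem 6

The last inequality is Proposition 2 with $k=n$, and the middle one is Theorem 4.

For the first, let $\phi$ be positive and $4n$-feasible. Apply Lemma 12 with any $c\in S$, noting that $\kappa=4/\sigma^2$. This gives

$$\Gamma_n(\pi)\le\mathbf E_{w\sim\pi}\,\omega_{4n}(\|w-h\|,r)\le22\sqrt n\,e^{16D^2/\sigma^2}\int\phi\,d\pi.$$

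Take the infimum over $\phi$. $\square$

### B.5 Proof of Proposition 7

Let $\mathcal W=[0,1]$ and $\ell(w,z)=|w-z|$. A task is *rare* with probability $1/n$, in which case $\mu=\delta_1$. Otherwise it is *common*, and $\mu=\mu_{0,1,\theta}$ with $\theta=1/\sqrt n$. Taking $h=0$ and $r=1/n$ gives $\Gamma_n\le(1+\sqrt{\log(1+n)})/n$. The bound on $\mathcal R^0_n$ follows from Theorem 6.

Every empirical risk is affine on $[0,1]$. If its slope is $-g<0$, the quadratic meta loss is strictly decreasing in the bias. The learner then outputs $\min\{1,h+g/\lambda\}$, where $h=\max_ih_i$.

If $h+1/\lambda\le1/2$, each rare task has excess risk at least $1/2$. These tasks contribute at least $1/(2n)$.

Suppose instead that $h+1/\lambda>1/2$. By the central limit theorem, a common task has empirical slope at most $-1/\sqrt n$ with probability tending to $P(\mathcal N(0,1)\le-2)>0$. On this event the output is at least $1/(2\sqrt n)$. The excess risk is $\theta$ times the output, so it is at least $1/(2n)$. $\square$

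### B.6 Proof of Corollary 8

Let $m=n/2000$. When $\alpha=0$, replacing $\theta$ by $\theta/\sqrt{8000}$ in (4) shows that $\Lambda^0_m\le\sqrt{8000}\,\Lambda^0_{4n}$. Theorem 6 then gives $\Lambda_m^0(\pi_i)=O(\Gamma_n(\pi_i)/\sqrt n)$.

Let $\phi_i$ be $m$-feasible for $\pi_i$ with $\alpha=0$. On the support of $\pi_i$, set $\phi=\phi_i+\tau$, where

$$\tau=\frac L{\alpha m}\,e^{-\Delta^2/(4000\sigma^2)}.$$

Then (4) holds within each cluster. For a pair in different clusters, put $y=m\theta^2\ge\Delta^2/(2000\sigma^2)$. Since $\|w-w'\|\le L\theta/\alpha$,

$$\theta\|w-w'\|e^{-y}\le\frac L{\alpha m}\,ye^{-y}\le\frac L{\alpha m}\,e^{-y/2}\le\tau.$$

So $\phi$ is $m$-feasible. As $L/(\alpha m)=2000\,\sigma/\sqrt n$, Theorem 5 gives the upper bound.

Restricting a feasible function to each cluster shows that $\Lambda^\alpha_{4n}(\pi)\ge\sum_ip_i\Lambda^\alpha_{4n}(\pi_i)$. Together with Theorems 4 and 6, this gives the first lower bound.

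For two equal atoms, add the two constraints (4) at $\theta=\alpha\Delta/L$. This gives

$$L\Lambda^\alpha_{4n}(\pi)\ge\frac{\alpha\Delta^2}{1+e^{4\Delta^2/\sigma^2}}\ge\frac{L\sigma}{2\sqrt n}\,e^{-4\Delta^2/\sigma^2},$$

and Theorem 4 applies. $\square$

## C Proof of results in Section 5

### C.1 An auxiliary lemma

**Lemma 13.** *(Comparison of meta losses) Let $h\in\mathcal W$ and $|Z|=k$.*

1. *For every $b\in[0,M]^{J+1}$, we have $L_Z(h,r(b))\le\tilde L_Z(h,b)$.*
2. *For every $r>0$, there is $b\in[0,M]^{J+1}$ such that, for every task,*
$$\mathbf E\,\tilde L_Z(h,b)\le R_\mu(w_\mu)+\frac{32L}{\sqrt k}\big(Ma+3\,\omega_k(\|w_\mu-h\|,r)\big).$$

*Proof of part 1.* Let $w$ attain $\tilde L_Z(h,b)$. Put $s=\|w-h\|$, $r=r(b)$ and $x=s/r$. It suffices to show that $r\Psi(x)\le16Q_b(s)$. Note that $b_j\le re^{4^j}$ for each $j$.

We first show that $x\le e^{4^{J+1}}$. If $4^{J+1}\ge\log(1/a)$, this follows from $r\ge Ma$. Otherwise $4^{J+1}\ge k$, and beyond distance $b_J$ the penalty has slope at least $32L\,2^J/\sqrt k>L$. Moving toward $h$ would then lower the objective, so $s\le b_J\le re^{4^J}$.

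If $x<2e$, then (3) gives $\Psi(x)\le1+2e^2<16$, and we are done. Otherwise, let $j\le J$ be the largest index with $x\ge2e^{4^j}$. Then $b_j\le s/2$. Also $x<2e^{4^{j+1}}$, so $\log(1+x)\le9\cdot4^j$. By (3),

$$r\Psi(x)\le r+6\cdot2^js\le r+12\cdot2^j(s-b_j)\le16\,Q_b(s).$$

*Proof of part 2.* Take $b_j=\min\{M,re^{4^j/2}\}$. Then $r(b)\le Ma+r$, because $\sum_je^{-4^j/2}<1$.

For $s\le M$, the term $(s-b_j)_+$ is nonzero only if $4^j<2\log(s/r)$. Summing the geometric series gives

$$Q_b(s)\le Ma+r+3s\sqrt{\log(1+s/r)}.$$

Now evaluate the objective at $w_\mu$ and at $h$, as in the proof of Proposition 2. $\square$

### C.2 Proof of Theorem 10

Let $F(x)=\mathbf E_{\mu}\mathbf E_Z[f_Z(x)-R_\mu(w_\mu)]$. Apply Proposition 2 and part 1 of Lemma 13 conditionally on $\mu$ and $I$. They show that the base learner defined by any $x$ has excess transfer risk at most $F(x)$.

In the coordinates of Algorithm 2, each block $(h_i,\beta_i)$ ranges over a set of diameter at most $\sqrt3M$. The whole domain thus has diameter at most $\sqrt{3q}\,M$ and dimension at most $qd'$. When $a<1$, (5) shows that the output $\hat x$ satisfies

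$$\mathbf E\,F(\hat x)-\min F=O(GMa)=O\Big(\frac{LM}{\sqrt n}\,a\sqrt{\min\{n,\log(e/a)\}}\Big).$$

This also holds when $a=1$, because each $f_Z$ depends on one block and so varies by at most $\sqrt3GM$.

It remains to bound $\min F$. For a positive $(n/2000)$-feasible $\phi$, take the meta models from the proof of Theorem 5. Convert their scales to thresholds using part 2 of Lemma 13. By (7),

$$\min F\le\frac{32LMa}{\sqrt k}+96\cdot22\,L\int\phi\,d\pi.$$

Taking the infimum over $\phi$ proves the first claim.

When $q=1$, apply part 2 of Lemma 13 directly to a pair $(h,r)$ approaching the infimum in $\Gamma_n$, and use $\omega_k\le\omega_n$. This proves the second claim. $\square$

### C.3 Proof of (6)

Set $a=1/K$ in the definitions of $J$ and $\tilde L$. Lemma 13 is unaffected, and $G=O(L\sqrt{\log K/n})$.

Restrict the anchors to a $(\sigma/2)$-net of $\mathcal W$. Since $M/\sigma\le\sqrt n/2$, this net can be taken to have at most $(1+2\sqrt n)^d$ points. Some $q$ of its points form a $\sigma$-net of $S$. Restrict each block $(h_i,\beta_i)$ to an $(M/K)$-net of its domain, which increases the minimum of $F$ by at most $GM/K$.

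The resulting class of anchors and parameters has log-cardinality $O(H)$. On this class, $f_Z-\min_{\mathcal W}R_{Z''}$ takes values in $[0,O(GM)]$. Run the exponential mechanism [21] on the average of this quantity over the training tasks. It is $\epsilon$-DP on task level, and its expected empirical excess is $O(GMH/(\epsilon K))$.

By Hoeffding's inequality and a union bound, the expected uniform sampling error is $O(GM\sqrt{H/K})$. Substituting these two errors for (5) in the proof of Theorem 10 gives (6). $\square$
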